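\documentclass[runningheads]{llncs}
\usepackage{fullpage,amsmath,amssymb,tcolorbox,hyperref}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\lpn}{\mathsf{LPN}}
\newcommand{\sslpn}{\mathsf{ssLPN}}
\newcommand{\WD}{\mathsf{WD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\lVert #1\rVert_0}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\one}{\mathbf{1}}

\title{Hardness of LPN from Decoding Worst-Case Sparse Codes\\ under Low Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LPN from Worst-Case Sparse Codes}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We base the average-case hardness of Learning Parity with Noise ($\lpn$) on a single
decoding problem for worst-case codes. Fix $\sigma\ge3$ and $1<\mu<\sigma/2$, and put
$\kappa=(\sigma-2\mu)/(\sigma-2)$. The input is an arbitrary binary matrix $A$ with $n$
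columns and $n^\mu$ rows of weight $\sigma$, together with $As+e$. The secret $s$ is
arbitrary, and $e$ is independent Bernoulli noise of rate $n^{-\beta}$. The task is to
find a codeword that agrees with $As$ on $99\%$ of the coordinates.

If this task is hard for polynomial-size circuits for some $\beta>\kappa$, then $\lpn$ with
a uniform dense matrix in dimension $d$ is hard on average, for every polynomial number of
samples, at every constant noise rate and at every rate $d^{-\alpha}$ with
$0<\alpha<(\beta-\kappa)/\mu$. Subexponential hardness transfers as well. Earlier
worst-case reductions for inverse-polynomial noise assume that a code and its dual are
hard simultaneously. We assume nothing about the dual, and nothing about distance or
expansion.

It follows that, in the same range of parameters, even weak hardness of Sparse-$\lpn$
implies hardness of standard $\lpn$. For $\beta>2\kappa$, the worst-case assumption also
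implies public-key encryption.
\end{abstract}

\section{Introduction}

\paragraph{Learning Parity with Noise $(\lpn)$.}
An instance of $\lpn_{\eta,d,M}$ consists of $M$ uniformly random linear equations in a
secret $x\in\F_2^d$, where each right-hand side is flipped independently with probability
$\eta$. The task is to find $x$. The problem is a basic source of hardness in cryptography
and learning theory~\cite{BFKL93,BKW03,Ale03}, and most applications use constant or
inverse-polynomial noise.

\paragraph{Sparse codes and Sparse-$\lpn$.}
Call $A\in\F_2^{m\times n}$ \emph{$\sigma$-sparse} if every row has exactly $\sigma$ ones.
Decoding $As+e$ for a random $\sigma$-sparse matrix is Sparse-$\lpn$, also known as planted
noisy $\sigma$-XOR. If $A$ and $s$ are adversarial and only $e$ is random, one obtains the
\emph{semirandom} version of the problem. That version can be solved approximately in
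polynomial time once $m$ exceeds $n^{\sigma/2}$ by a polylogarithmic factor~\cite{GHKM23}.
For $m=n^\mu$ with $1<\mu<\sigma/2$, the relevant exponent is
\[
  \kappa=\frac{\sigma-2\mu}{\sigma-2}\in(0,1).
\]
Random instances can be solved in time $\exp(\widetilde O(n^\kappa))$~\cite{BHLM25}. When
the noise rate is $n^{-\beta}$ for a small constant $\beta$, we know of no polynomial-time
algorithm, even for random $A$. Applebaum, Barak and Wigderson~\cite{ABW10} built
public-key encryption from hardness of random instances at
$(\sigma,\mu,\beta)=(3,1.4,0.2)$, where $\beta=\kappa$.

\paragraph{Worst-case to average-case reductions.}
Learning with Errors rests on worst-case lattice problems~\cite{Reg05}, and a comparable
foundation for $\lpn$ has long been sought. Statistical smoothing of codes gives hardness
at noise $1/2-1/\mathrm{poly}(d)$~\cite{BLVW19}. It reaches constant noise if one assumes
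subexponential hardness for codes of subexponential length~\cite{YZ21}. Aggarwal, Gupta and
Li~\cite{AGL26} treat the usual noise rates, but they start from hardness on a small
fraction of uniform instances, and they ask for a reduction from the worst case.

Aggarwal, Gupta, Nguyen, Tan and Vasudevan~\cite{AGNTV26} then proved a dichotomy. Given an
$\lpn$ solver, for every code one can either decode the code from random noise or
distinguish noisy codewords of its dual from uniform. Geier and Vasudevan~\cite{GV26}
extended the first alternative to worst-case errors. These results reach inverse-polynomial
noise, but to use them one must assume that both tasks are hard for the same code.

\begin{question}[One worst-case problem]\em
Does hardness of $\lpn$ at constant or inverse-polynomial noise follow from polynomial
hardness of a single decoding problem on worst-case codes?
\end{question}

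\paragraph{Sparse versus dense.}
Dense $\lpn$ and Sparse-$\lpn$ are usually treated as separate assumptions, as they are
in~\cite{AGL26}. Sufficiently strong hardness of the dense problem is known to imply
hardness of the sparse one~\cite{BBTV25}. We are not aware of a converse for constant
sparsity.

\begin{question}[From sparse to dense]\em
Does hardness of Sparse-$\lpn$ with constant sparsity imply hardness of $\lpn$?
\end{question}

We answer both questions positively for sparse codes with random noise of rate
$n^{-\beta}$, where $\beta>\kappa$.

\paragraph{Our perspective: a secret that cannot be recovered.}
Let $B$ consist of some rows of $A$. We use entire noisy codewords $Bs+r$ as the
coefficient vectors of an $\lpn$ instance. Its secret is a short vector $x$ that we choose
ourselves. Because $x$ is short, $\ip{x}{Bs+r}$ is a noisy copy of $\ip{B^\top x}{s}$, so
the labels can be produced from $B^\top x$ alone. If $B^\top x$ does not determine $x$, the
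solver must fail on this instance. It succeeds when the coefficient vectors are uniform.
Hence the solver distinguishes noisy codewords from uniform vectors.

\subsection{Our contributions and techniques}

\noindent\textbf{Ambiguous combinations of sparse rows.}
The hypergraph Moore bound~\cite{GKM22,HKM23} says that among any
$N\approx(n/\ell)^{\sigma/2}\ell\log n$ vectors of weight $\sigma$, some
$O(\ell\log n)$ sum to zero. No efficient way to find them is known. We prove a version that
is efficient and suffices for the argument above. For \emph{every} $\sigma$-sparse
$B\in\F_2^{N\times n}$, we sample in polynomial time a vector $x$ of weight
$O(\ell\log n)$ that cannot be guessed from $B^\top x$ with probability $n^{-\ell}$. The
sampler sweeps through the rows once. Each group of rows acts as a permutation on sets of
size $\ell$, so the uniform distribution on these sets is preserved however irregular $B$ is.

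\vspace{0.5em}
\noindent\textbf{Amplifying a tiny advantage.}
The resulting distinguisher has only inverse-polynomial advantage, and a decoder receives
only one noisy word. We first turn the distinguisher into a weak predictor for one
coordinate of the codeword. We then write its noise as a sum of $k$ independent noise
vectors. A martingale argument converts correlation $\tau$ at noise rate $\theta$ into
error probability $1/16$ at noise rate $\theta/k$, with $k=O(\log(1/\tau))$.

\vspace{0.5em}
\noindent\textbf{From one coordinate to almost all.}
Every set of $N$ rows now contains a row whose value can be predicted from the others, but
we cannot choose which row. We use multiplicative weights to select the sets so that almost
every row collects many predictors with little overlap. A majority vote then corrects all
of these rows at once.

\vspace{0.5em}
\noindent\textbf{Informal summary of results.}
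Throughout, $\sigma$ is a constant, the matrix and secret are worst-case, and the noise is
independent.
\begin{itemize}
\item \textbf{The reduction (Theorem~\ref{thm:main}).}
Suppose that $\lpn$ with noise $\eta\le1/4$ can be solved in polynomial time with
inverse-polynomial probability. Let $1\ll\ell\ll n$. Then, at noise rate
$\Theta(\eta/(\ell\log^2n))$, every $\sigma$-sparse code of polynomial length can be decoded
in polynomial time on all but $\widetilde O(n(n/\ell)^{\sigma/2-1})$ coordinates.

\item \textbf{Hardness of $\lpn$ (Theorem~\ref{thm:lpn}).}
Suppose that approximate decoding is hard with $n^\mu$ rows and noise $n^{-\beta}$, where
$1<\mu<\sigma/2$ and $\beta>\kappa$. Then $\lpn$ is hard on average at every noise rate at
least $d^{-\alpha}$, for $0<\alpha<(\beta-\kappa)/\mu$. Subexponential hardness of decoding
gives subexponential hardness of $\lpn$.

\item \textbf{Sparse-$\lpn$ implies $\lpn$ (Theorem~\ref{thm:sparse}).}
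In the same range, it is enough that Sparse-$\lpn$ is hard on an inverse-polynomial
fraction of its instances.

\item \textbf{Public-key encryption (Theorem~\ref{thm:pke}).}
If $\beta>2\kappa$, hardness of approximate decoding implies public-key encryption.
\end{itemize}
For example, hardness of 3-XOR with $n^{1.48}$ worst-case equations and noise $n^{-0.1}$
implies both public-key encryption and hardness of $\lpn$ with noise $d^{-0.04}$. The
exponent $\beta$ can be made arbitrarily small by taking $\mu$ close to $\sigma/2$.

\subsection{Discussion and Comparison to Prior Work}

\paragraph{Relation to~\cite{AGNTV26,GV26}.}
The idea of using the failure of an $\lpn$ solver as a distinguisher is due
to~\cite{AGNTV26}. The treatment of a fixed error vector is due to~\cite{GV26}, building
on~\cite{YZ21}. Section~\ref{sec:smooth} is their argument, applied to the code
$\ker B^\top$. That code is an LDPC code, for which a few independent errors are typically
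easy to correct, so the dichotomy alone says little about it. Our sampler provides errors
that no algorithm can correct, which rules out the decoding alternative unconditionally.
Sections~\ref{sec:amp} and~\ref{sec:main} turn the remaining alternative into a decoder for
the sparse code.

\paragraph{Relation to~\cite{AGL26}.}
Aggarwal, Gupta and Li amplify success probability by adding up $k$ noisy instances,
following Hirahara and Shimizu~\cite{HS23}. We borrow this decomposition of the noise. Their
analysis needs an answer that can be verified, and a single predicted bit cannot be
verified. Lemma~\ref{lem:amp} uses a second-moment calculation instead.

\paragraph{Relation to the Moore bound.}
Our sampler moves in a Kikuchi graph~\cite{WAM19}. For odd $\sigma$, the two copies of the
variables, the greedy grouping of rows and the removal of conflicting moves are adapted
from~\cite{GKM22,HKM23}. For even $\sigma$, Gupta, He, O'Donnell and Singer~\cite{GHOS25}
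already used collisions between random Kikuchi walks to find short dependencies in time
$n^{O(\ell)}$. The sharp Moore bound was proved recently~\cite{BKNPW26,SH26}. We do not use
it, since we need a sampler rather than an existence statement.

\paragraph{What we do not prove.}
As in~\cite{AGNTV26}, the noise in our worst-case problem is random. The question
of~\cite{AGL26} remains open for adversarial errors and for general codes. Our reduction
gives nothing when $\beta<\kappa$, and so nothing for Sparse-$\lpn$ with constant noise. On
the other side, noisy XOR becomes easier at very low noise (see~\cite{Ban26}), so our
assumption is meant for small $\beta$. For this reason we do not claim a foundation for the
noise rate $d^{-1/2}$ of~\cite{Ale03}, which~\cite{AGNTV26} reach under their two-sided
assumption. Our encryption scheme uses sparse secrets instead.

\subsection{Organization of the Paper}
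Section~\ref{sec:prelim} defines the problems and the parameters.
Section~\ref{sec:smooth} presents the smoothing argument of~\cite{GV26} in the form we need.
Section~\ref{sec:sampler} constructs the sampler, and Section~\ref{sec:amp} obtains a
reliable predictor for one coordinate. Section~\ref{sec:main} proves the main theorem and
its consequences. One routine proof is deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

Vectors are over $\F_2$ and logarithms are to base $2$. We write $\wt x$ for Hamming weight,
$\one_i$ for the $i$-th unit vector, $B_i$ for the $i$-th row of $B$, and
$\chi_x(y)=(-1)^{\ip xy}$. Implicit constants and polynomials may depend on $\sigma$.
Algorithms may toss coins of any specified bias. Rounding these biases to polynomially many
bits introduces an exponentially small error, which we ignore.

\subsection{Probability}
The sum of independent $\Ber(\rho)$ and $\Ber(\rho')$ bits is a $\Ber(\rho'')$ bit with
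$1-2\rho''=(1-2\rho)(1-2\rho')$. So a known noise rate can be raised to any larger value up
to $1/2$. We often use the bound $(1-2\rho)^k\ge1-2k\rho$.

A function $f$ is \emph{estimable} if we have a randomized polynomial-time procedure,
possibly using the $\lpn$ oracle, that on input $y$ returns a number in $[-1,1]$ with
expectation $f(y)$. Products of estimable functions are estimable, and so are averages over
efficiently samplable choices. By Hoeffding's inequality, $O(t^{-2}\log(2/\delta))$ runs
approximate $f(y)$ to within $t$ with probability $1-\delta$.

\begin{lemma}[Majority with bounded overlap; cf.~\cite{GLSS15}]\label{lem:read}
Let $Y_1,\dots,Y_K$ be $\{0,1\}$-valued functions of a collection of independent random
variables, and suppose that each variable is read by at most $\Delta$ of the functions. If
$\Pr[Y_t=1]\le1/16$ for all $t$, then $\Pr[\sum_tY_t\ge K/2]\le2^{-K/\Delta}$.
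\end{lemma}
\begin{proof}
Finner's inequality~\cite{Fin92} states that nonnegative functions $X_t$ with this overlap
satisfy $\E\prod_tX_t\le\prod_t(\E X_t^\Delta)^{1/\Delta}$. For $X_t=16^{Y_t/\Delta}$ the
right side is at most $2^{K/\Delta}$. If $\sum_tY_t\ge K/2$, then
$\prod_tX_t\ge4^{K/\Delta}$. Now apply Markov's inequality.
\qed\end{proof}

\subsection{Variants of \texorpdfstring{$\lpn$}{LPN}}
\begin{definition}
In each of the following problems one receives independent samples $(u,\ip ux+e)$ with
$e\sim\Ber(\eta)$, and must output $x$.
\begin{enumerate}
\item $\lpn_{\eta,d,M}$: there are $M$ samples, and $x$ and each $u$ are uniform in $\F_2^d$.
\item $\sslpn^L_{\eta,d,M}$ (sparse secret): as in 1, but $x$ is uniform among the vectors
of weight $L$.
\item $\lpn^{=\sigma}_{\eta,d,M}$ (Sparse-$\lpn$): as in 1, but each $u$ is uniform among
the vectors of weight $\sigma$. For even $\sigma$ the complement of $x$ generates the same
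samples, and it also counts as a correct answer.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:oracle}
Let $d\ge N+L$. A solver for $\lpn_{\eta,d,M}$ with success probability $\eps$ gives one for
$\sslpn^L_{\eta,N+L,M}$. The latter gives an algorithm $\mathcal S$ with the following
property. For every $x\in\F_2^N$ of weight $w\le L$, given $w$ and $M$ samples
$(u,\ip ux+e)$ with $u$ uniform and $e\sim\Ber(\eta)$, it outputs $x$ with probability at
least $\eps$. Each step makes one call to the solver.
\end{lemma}
\begin{proof}
For the first step, append uniform coordinates to each $u$ to reach dimension $d$. Then add
$\ip u{x'}$ to each label, for a single uniform $x'\in\F_2^d$. The secret is now uniform.
For the second step, append $L$ uniform coordinates to each $u$, extend $x$ by a known
vector of weight $L-w$, and update the labels. Then permute all coordinates at random. The
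secret is now uniform of weight $L$. In both cases the new secret is independent of the
coefficient vectors and reveals the old secret.
\qed\end{proof}

\subsection{Decoding Worst-Case Sparse Codes}
\begin{definition}[Decoder]
A randomized algorithm is a \emph{$(\sigma,n,m,\rho)$-decoder with residual $D$ and failure
probability $\delta$} if the following holds for every $\sigma$-sparse
$A\in\F_2^{m\times n}$ and every $s\in\F_2^n$. On input $(A,As+e)$ with
$e\sim\Ber(\rho)^m$, with probability at least $1-\delta$ it outputs $\hat s$ such that
$\wt{A\hat s+As}\le D$.
\end{definition}

\begin{definition}[Assumption $\WD(\sigma,\mu,\beta)$]\label{def:wd}
Let $\sigma\ge3$, $1<\mu<\sigma/2$, $\beta>0$ and $m=\lceil n^\mu\rceil$. The assumption
states that, for every polynomial $T$ and all large $n$, no randomized circuit of size
$T(n)$ is a $(\sigma,n,m,n^{-\beta})$-decoder with residual $m/100$ and failure probability
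$n^{-\log n}$. Its \emph{subexponential} form states this for $T(n)=2^{n^c}$, for some $c>0$.
\end{definition}

The matrix is an input to the circuit. A matrix that defeats a given circuit may be very
rare, and we do not assume that it can be sampled.

\paragraph{Parameters.}
From now on $\sigma\ge3$, $C_\sigma=8^{\sigma+6}$, and $\ell$ is an integer with
$C_\sigma\le\ell\le n/C_\sigma$. We set
\begin{equation}\label{eq:LN}
 L=8\ell\lceil\log 2n\rceil,\qquad N=\big\lceil C_\sigma(n/\ell)^{\sigma/2}L\big\rceil .
\end{equation}
The oracle solves $\sslpn^L_{\eta,N+L,M}$ with probability at least $\eps$, where
$0<\eta\le1/4$ and $n^{-\ell}\le\eps\le1$. We also set
\begin{equation}\label{eq:k}
 \theta=\frac\eta L,\qquad \tau=\frac{\eps}{8MN},\qquad k=\lceil200\log(1/\tau)\rceil .
\end{equation}

\section{Computational Smoothing from \texorpdfstring{\cite{GV26}}{GV26}}\label{sec:smooth}

This section restates the distinguishing alternative of Geier and Vasudevan~\cite{GV26}. We
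include a proof to keep the paper self-contained. Sparsity of $B$ plays no role here.

\begin{definition}[Ambiguous distribution]
A distribution $\mathcal X$ on vectors in $\F_2^N$ of weight at most $L$ is
\emph{$\zeta$-ambiguous for} $B\in\F_2^{N\times n}$ if every randomized map $\Gamma$,
efficient or not, satisfies
$\Pr_{x\sim\mathcal X}[\Gamma(B^\top x,\wt x)=x]\le\zeta$.
\end{definition}

\begin{lemma}\label{lem:smooth}
Given $B$ and an efficient sampler for a distribution $\mathcal X$ that is
$(\eps/2)$-ambiguous for $B$, we obtain an estimable function $f$ on $\F_2^N$ such that
\[
 \E f(u)-\E f(Bs+r)\ge\frac\eps{4M},
\]
where $u$ and $s$ are uniform and $r\sim\Ber(\theta)^N$.
\end{lemma}
\begin{proof}
Put $\lambda=1-2\theta$. Fix $x$ of weight $w\le L$. Since
$\lambda^w\ge1-2\eta\ge1/2$, there is $\xi\in[0,1/2)$ with $(1-2\xi)\lambda^w=1-2\eta$.
Define two distributions on $\F_2^N\times\F_2$:
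\[
 Q_x=\big(u,\ \ip xu+\Ber(\eta)\big),\qquad
 P_x=\big(Bs+r,\ \ip{B^\top x}{s}+\Ber(\xi)\big).
\]
Each sample uses fresh $u,s,r$. On $M$ samples from $Q_x$, the algorithm $\mathcal S$ of
Lemma~\ref{lem:oracle} finds $x$ with probability at least $\eps$. The distribution $P_x$
depends only on $B^\top x$ and $w$. So on $M$ samples from $P_x$, with $x\sim\mathcal X$, it
finds $x$ with probability at most $\eps/2$.

For $j\in[M]$, let $F(y,b)=F^{x,j}(y,b)$ be the probability that $\mathcal S$ outputs $x$
when given $j-1$ samples from $Q_x$, then $(y,b)$, and then $M-j$ samples from $P_x$. For
uniform $j$, telescoping gives
\begin{equation}\label{eq:hyb}
 \E_{x,j}\Big[\E_{Q_x}F-\E_{P_x}F\Big]\ge\frac\eps{2M}.
\end{equation}

It remains to remove the label $b$. Write $F(y,b)=F_0(y)+(-1)^b\chi_x(y)F_1(y)$, where
\[
 F_0(y)=\tfrac12\big(F(y,0)+F(y,1)\big),\qquad
 F_1(y)=\tfrac12\chi_x(y)\big(F(y,0)-F(y,1)\big).
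\]
Then
\begin{align*}
 \E_{Q_x}F&=\E F_0(u)+(1-2\eta)\E F_1(u),\\
 \E_{P_x}F&=\E F_0(Bs+r)+(1-2\xi)\E[\chi_x(r)F_1(Bs+r)].
\end{align*}
Let $v$ have independent $\Ber(2\theta(1-\theta))$ coordinates on $\supp(x)$, and let it be
zero elsewhere. For $i\in\supp(x)$ and any $h:\F_2\to\mathbb R$, a direct calculation gives
\[
 \E[(-1)^{v_i}h(r_i+v_i)]=\lambda\big((1-\theta)h(0)-\theta h(1)\big)
 =\lambda\E[(-1)^{r_i}h(r_i)].
\]
Applying this to one coordinate at a time, we get
$\E[\chi_x(v)h(r+v)]=\lambda^w\E[\chi_x(r)h(r)]$ for every $h:\F_2^N\to\mathbb R$. We also
have $\E\chi_x(v)=\lambda^{2w}$. Hence the function
\[
 g^{x,j}(y)=F_0(y)+(1-2\xi)\lambda^{-w}\E_v[\chi_x(v)F_1(y+v)]
\]
satisfies $\E g^{x,j}(u)=\E_{Q_x}F$ and $\E g^{x,j}(Bs+r)=\E_{P_x}F$. Since
$\lambda^{-w}\le2$, four runs of $\mathcal S$ give an unbiased estimate of $g^{x,j}(y)$ in
$[-2,2]$. By~\eqref{eq:hyb}, the function $f=\frac12\E_{x,j}g^{x,j}$ is as required.
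\qed\end{proof}

\section{Ambiguous Combinations of Sparse Rows}\label{sec:sampler}

\begin{theorem}\label{thm:sampler}
There is a $\mathrm{poly}(n)$-time algorithm that, given any $\sigma$-sparse
$B\in\F_2^{N\times n}$, samples from a distribution that is $(n^{-\ell}/2)$-ambiguous
for $B$.
\end{theorem}

We first let groups of rows act on a common set of states, and then sample by applying a
random subset of these actions.

Let $p=\ell/n$, and let $\Omega$ be the family of $\ell$-element subsets of
$[n]\times\{1,2\}$. For $S\subseteq[n]\times\{1,2\}$, put
$\pi(S)=\sum_{(v,c)\in S}\one_v\in\F_2^n$. For disjoint sets $T,T'$ of the same size
$t\le\sigma$, let $\mathcal E(T,T')$ be the set of $S\in\Omega$ that contain $T$ and avoid
$T'$. The map $S\mapsto S\triangle(T\cup T')$ is a bijection from $\mathcal E(T,T')$ to
$\mathcal E(T',T)$. For uniform $S\in\Omega$ and any set $R$,
\begin{equation}\label{eq:slice}
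 \Pr[\mathcal E(T,T')]=\frac{(\ell)_t\,(2n-\ell)_t}{(2n)_{2t}}\ge\Big(\frac p8\Big)^t,
 \qquad
 \Pr[R\subseteq S\mid\mathcal E(T,T')]\le p^{|R\setminus T|}.
\end{equation}
Here $(a)_t$ is the falling factorial. The first bound uses $\ell-t\ge\ell/2$ and
$2n-\ell-t\ge n$. The second holds because, after conditioning, $S\setminus T$ is a uniform
$(\ell-t)$-subset of $2n-2t\ge n$ points.

\begin{definition}[Switch]
A \emph{switch} consists of a set of rows $G\subseteq[N]$, a permutation $\varphi$ of
$\Omega$, and a map $\psi:\Omega\to\F_2^N$ such that, for all $S\in\Omega$:
\begin{enumerate}
\item $\psi(S)$ has weight at most $2$ and is supported in $G$;
\item $B^\top\psi(S)=\pi(S)+\pi(\varphi(S))$;
\item if $\psi(S)=0$, then $\varphi(S)=S$.
\end{enumerate}
Its \emph{rate} is $\Pr_S[\psi(S)\ne0]$, for uniform $S\in\Omega$.
\end{definition}

\begin{lemma}\label{lem:switch}
From any $\sigma$-sparse $B\in\F_2^{N\times n}$, one can construct in polynomial time a list
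of efficiently computable switches whose sets $G$ are nonempty and pairwise disjoint, and
whose rates sum to at least $L$.
\end{lemma}
\begin{proof}
\emph{Even $\sigma$.} For each row $i$, split $\supp(B_i)\times\{1\}$ into halves $T,T'$.
On $\mathcal E(T,T')\cup\mathcal E(T',T)$, set $\varphi(S)=S\triangle(T\cup T')$ and
$\psi(S)=\one_i$. Elsewhere set $\varphi(S)=S$ and $\psi(S)=0$. This is a switch with
$G=\{i\}$. The rates sum to at least $N(p/8)^{\sigma/2}\ge L$.

\medskip\noindent\emph{Odd $\sigma$: grouping the rows.}
Put $K_j=2\lceil p^{j-\sigma/2}\rceil$. Then $K_j=2$ for $j>\sigma/2$, and
$K_j\le4p^{j-\sigma/2}$ for $j<\sigma/2$. For $j=\sigma,\sigma-1,\dots,1$ in turn, do the
following. While some $j$-set $Q\subseteq[n]$ lies in the supports of at least $K_j$
ungrouped rows, form a group from exactly $K_j$ of them and call $Q$ its kernel. At the end,
at most $nK_1\le4\ell p^{-\sigma/2}\le N/2$ rows are ungrouped. The order of the stages
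ensures the following property.
\begin{quote}
$(\ast)$ In a group whose kernel has size $j$, every set of size $j'>j$ lies in the supports
of fewer than $K_{j'}$ rows.
\end{quote}

\noindent\emph{The switch of a group.}
Fix a group $G$ with kernel $Q$ of size $j$, and put $t=\sigma-j$. Split $G$ into halves
$G_1,G_2$. For $i\in G_c$, split $(\supp(B_i)\setminus Q)\times\{c\}$ into two parts
$P_i^0,P_i^1$. Their sizes are $\lfloor t/2\rfloor,\lceil t/2\rceil$ if $c=1$, and
$\lceil t/2\rceil,\lfloor t/2\rfloor$ if $c=2$.

For a pair $(i,i')\in G_1\times G_2$, the sets $T^b=P_i^b\cup P_{i'}^b$, $b\in\{0,1\}$, are
disjoint and have size $t$. They satisfy $\pi(T^0\cup T^1)=B^\top(\one_i+\one_{i'})$, since
the kernel cancels. Call the pair \emph{enabled} at $S$ if
$S\in\mathcal E(T^0,T^1)\cup\mathcal E(T^1,T^0)$. It is then also enabled at
$S'=S\triangle(T^0\cup T^1)$. If it is the only enabled pair at $S$ and also the only one at
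$S'$, set $\varphi(S)=S'$ and $\psi(S)=\one_i+\one_{i'}$. At all other states, set
$\varphi(S)=S$ and $\psi(S)=0$. The condition is symmetric in $S$ and $S'$, so $\varphi$ is
an involution and we have a switch.

\medskip\noindent\emph{Conflicts are rare.}
Fix $(i,i')$ and condition on $\mathcal E(T^0,T^1)$. We claim that another pair is enabled
at $S$ with probability at most $1/4$. If $j>\sigma/2$, there is no other pair, so assume
$j<\sigma/2$. If another pair is enabled, then $P_f^b\subseteq S$ for some
$f\in G\setminus\{i,i'\}$ and some $b$.

Consider $f\in G_1$; the case $f\in G_2$ is the same with $i'$ in place of $i$. Let
$I=(\supp(B_f)\cap\supp(B_i))\setminus Q$. We have $P_f^b\cap T^0\subseteq I\times\{1\}$.
By~\eqref{eq:slice}, the probability that $P_f^b\subseteq S$ is therefore at most
$p^{\lfloor t/2\rfloor-|I|}$.

Now count the rows $f\ne i$ with a given $I$. If $j+|I|>\sigma/2$, there are none, because
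$(\ast)$ allows only one row to contain $Q\cup I$, and row $i$ does. Otherwise there are at
most $K_{j+|I|}\le4p^{j+|I|-\sigma/2}$. This follows from $(\ast)$ if $I\neq\emptyset$, and
from $|G|=K_j$ if $I=\emptyset$. So each choice of half, of $I$ and of $b$ contributes at
most
\[
 4p^{\,j+\lfloor t/2\rfloor-\sigma/2}=4p^{\lfloor(\sigma+j)/2\rfloor-\sigma/2}\le4\sqrt p,
\]
because $\sigma$ is odd and $j\ge1$. There are at most $2^{\sigma+2}$ such choices, and
$2^{\sigma+4}\sqrt p\le1/4$. This proves the claim.

The state $S'$ is uniform in $\mathcal E(T^1,T^0)$, so the same bound holds at $S'$. Hence
$\psi(S)=\one_i+\one_{i'}$ with unconditional probability at least $\frac12(p/8)^t$. The
rate of the switch is at least
\[
 \Big(\frac{K_j}2\Big)^2\cdot\frac12\Big(\frac p8\Big)^{\sigma-j}
 \ge\frac{|G|}4\,8^{-\sigma}p^{\sigma/2}.
\]
The groups contain at least $N/2$ rows in total, so the rates sum to at least
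$8^{-\sigma-1}Np^{\sigma/2}\ge L$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:sampler}]
Let $(G_b,\varphi_b,\psi_b)$, $b=1,2,\dots$, be the switches from Lemma~\ref{lem:switch}.
There are at most $N$ of them. Put $z=L/2$.
\begin{tcolorbox}[title=One trial of the sampler,colback=white]
\begin{enumerate}
\item Choose $S_0\in\Omega$ uniformly.
\item For $b=1,2,\dots$, call step $b$ \emph{live} if $\psi_b(S_{b-1})\ne0$. Toss a fair
coin $c_b$. Set $S_b=\varphi_b(S_{b-1})$ if $c_b=1$, and $S_b=S_{b-1}$ otherwise.
\item Reject if fewer than $z$ steps were live. Otherwise output
$x=\sum_bc_b\,\psi_b(S_{b-1})$, where the sum is over the first $z$ live steps.
\end{enumerate}
\end{tcolorbox}
The sampler runs $N$ independent trials and returns the first output, or $0$ if all trials
reject. Every output has weight at most $2z=L$.

Each $S_b$ is uniform, because the maps $\varphi_b$ are permutations. So the expected number
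of live steps is at least $L=2z$. This number never exceeds $N$, so a trial accepts with
probability at least $z/N$. All trials reject with probability at most $e^{-z}$.

Now consider one trial, and fix $S_0$. The sets $G_b$ are disjoint. So a given $x$ is output
only if, at each of the first $z$ live steps, $c_b$ indicates whether $x$ is nonzero on
$G_b$. Whether a step is live is decided before its coin is tossed. Therefore each $x$ is
output with probability at most $2^{-z}$.

Steps that are not live leave the state unchanged. By telescoping,
$B^\top x=\pi(S_0)+\pi(S_*)$, where $S_*$ is the state after the $z$-th live step. Given
$S_0$, the pair $(B^\top x,\wt x)$ thus takes at most $|\Omega|(L+1)$ values. A
deterministic map $\Gamma$ is correct on at most one $x$ for each value. A union bound over
the trials shows that its overall success probability is at most
\[
 N(L+1)\,|\Omega|\,2^{-z}+e^{-z}\le(2n)^{-2\ell}+(2n)^{-4\ell}\le n^{-\ell}/2 .
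\]
Here we used $|\Omega|\le(2n)^\ell$, $2^{-z}\le(2n)^{-4\ell}$ and
$N(L+1)\le n^{\sigma/2+5}\le(2n)^\ell$. The bound for randomized $\Gamma$ follows by
averaging.
\qed\end{proof}

\section{Advantage Amplification for One Coordinate}\label{sec:amp}

\begin{theorem}\label{thm:predict}
Let $\rho\le\theta/k$ and $\delta'\in(0,1)$. Given any $\sigma$-sparse
$B\in\F_2^{N\times n}$, one can construct an index $i\in[N]$ and a randomized oracle
algorithm $\Pi$ that does not read the $i$-th coordinate of its input. With probability at
least $1-\delta'$ over the construction,
\[
 \Pr_{e\sim\Ber(\rho)^N,\ \Pi}\big[\Pi(Bs+e)\ne\ip{B_i}s\big]\le\frac1{16}
 \qquad\text{for every }s\in\F_2^n.
\]
Both the construction and $\Pi$ run in time $\mathrm{poly}(n,M,1/\eps,\log(1/\delta'))$.
\end{theorem}

The main step is the following lemma. It starts from a function with small positive mean on
a sum of $k$ noise vectors, and produces a function that is usually positive on one noise
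vector.

\begin{lemma}\label{lem:amp}
Let $e,e_1,\dots,e_k$ be independent, identically distributed vectors in $\F_2^N$. Put
$r_j=e_1+\dots+e_j$, with $r_0=0$. Let $H:\F_2^N\to[-1,1]$ satisfy $\E H(r_k)\ge\tau$. With
$\gamma=1/128$ and $w_j=(1+\gamma)^{-j}$, define
\[
 g_j(y)=\E H(y+e_{j+1}+\dots+e_k),\qquad
 Z(y)=\sum_{j=0}^{k-1}w_j\E_{r_j}\big[g_j(r_j)\,g_{j+1}(r_j+y)\big].
\]
Then $\Pr[Z(e)\ge\tau^2/2]\ge31/32$.
\end{lemma}
\begin{proof}
Let $\nu_j=\E[g_j(r_j)^2]$ and $\Sigma=\sum_{j<k}w_j\nu_j$. Then
$\Sigma\ge\nu_0\ge\tau^2$. Since $g_j(y)=\E_eg_{j+1}(y+e)$, we have
\[
 \E Z(e)=\Sigma,\qquad
 \E\big[(g_{j+1}(r_j+e)-g_j(r_j))^2\big]=\nu_{j+1}-\nu_j .
\]
Moreover,
$Z(e)-\Sigma=\sum_{j<k}w_j\E_{r_j}\big[g_j(r_j)(g_{j+1}(r_j+e)-g_j(r_j))\big]$. Apply
Cauchy--Schwarz over $(j,r_j)$, and then average over $e$. This gives
\[
 \mathrm{Var}\,Z(e)\le\Sigma\cdot\sum_{j<k}w_j(\nu_{j+1}-\nu_j)
 =\Sigma\cdot\big(\gamma\Sigma+(1+\gamma)(w_k\nu_k-\nu_0)\big).
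\]
By~\eqref{eq:k}, we have $w_k\nu_k\le\exp(-k/129)\le\tau^2\le\nu_0$. So the variance is at
most $\gamma\Sigma^2$. Chebyshev's inequality gives $\Pr[Z(e)<\Sigma/2]\le4\gamma=1/32$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:predict}]
Since $\eps\ge n^{-\ell}$, Theorem~\ref{thm:sampler} supplies the sampler required by
Lemma~\ref{lem:smooth}. Let $f$ be the resulting function. We begin with Yao's next-bit
argument~\cite{Yao82}. With $u$ and $s$ uniform, define the estimable functions
\[
 h_i(y)=\E_u\big[(-1)^{u_i+1}f(y_1,\dots,y_{i-1},u_i,\dots,u_N)\big],\qquad
 H_i(y)=\E_s\big[(-1)^{\ip{B_i}s}h_i(y+Bs)\big].
\]
Neither reads $y_i$. A change of variable shows that, for all $y$ and $s$,
\begin{equation}\label{eq:sym}
 H_i(y+Bs)=(-1)^{\ip{B_i}s}H_i(y).
\end{equation}
Let $r\sim\Ber(\theta)^N$. Let $D_i$ be the distribution whose first $i$ coordinates are
those of $y=Bs+r$ and whose other coordinates are uniform. Then
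\[
 \E_{D_{i-1}}f-\E_{D_i}f=\E[(-1)^{y_i}h_i(y)]=(1-2\theta)\E H_i(r).
\]
These differences sum to at least $\eps/(4M)$, so $\E H_i(r)\ge2\tau$ for some $i$. Estimate
all $N$ means to within $\tau/2$ and choose the largest. With probability at least
$1-\delta'$, this gives an index $i$ with $\E H_i(r)\ge\tau$.

Since $(1-2\rho)^k\ge1-2\theta$, there is a rate $\rho'$ such that the sum of
$e'\sim\Ber(\rho')^N$ and $k$ independent $\Ber(\rho)^N$ vectors is distributed as $r$.
Apply Lemma~\ref{lem:amp} to $H(y)=\E H_i(y+e')$. The resulting function $Z$ does not read
$y_i$. It is a linear combination of shifts of $H_i$, so~\eqref{eq:sym} gives
\[
 Z(Bs+e)=(-1)^{\ip{B_i}s}Z(e).
\]
The function $Z/k$ is estimable. On input $y$, the algorithm $\Pi$ approximates $Z(y)$ to
within $\tau^2/4$, with failure probability at most $1/32$. It outputs $0$ if the estimate
is positive and $1$ otherwise. Its total error probability is at most $1/32+1/32$.
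\qed\end{proof}

\section{Worst-Case Decoding from Search-\texorpdfstring{$\lpn$}{LPN}}\label{sec:main}

\subsection{The Reduction}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\sigma\ge3$. Let $C_\sigma\le\ell\le n/C_\sigma$, and let $L,N$ be as
in~\eqref{eq:LN}. Let $0<\eta\le1/4$, $\eps\ge n^{-\ell}$ and $d\ge N+L$. Suppose that an
oracle solves $\lpn_{\eta,d,M}$, or just $\sslpn^L_{\eta,N+L,M}$, with probability $\eps$.
Then for every $m$, every $\delta\in(0,1)$ and every
\[
 \rho\le\frac{\eta}{L\,\lceil200\log(8MN/\eps)\rceil},
\]
there is a $(\sigma,n,m,\rho)$-decoder with residual $24N\lceil\log(2m/\delta)\rceil$ and
failure probability $\delta$. Given these parameters and the oracle, it runs in time
$\mathrm{poly}(n,m,d,M,1/\eps,\log(1/\delta))$.
\end{theorem}

By Lemma~\ref{lem:oracle}, we may assume that the oracle solves $\sslpn^L_{\eta,N+L,M}$. Put
\[
 J=3\lceil\log(2m/\delta)\rceil,\qquad K=J\lceil\log m\rceil,\qquad
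 \Delta=3\lceil\log m\rceil.
\]
We may assume $m\ge8NJ$, since otherwise every output has the required residual. A
\emph{predictor for row $i$} is a randomized algorithm that reads a fixed set of coordinates
of $As+e$ and, for every $s$, outputs $\ip{A_i}s$ with error probability at most $1/16$.

\begin{lemma}\label{lem:spread}
Given only $A$, within the time bound of Theorem~\ref{thm:main} and with probability at
least $1-\delta/2$, one can find a set $U\subseteq[m]$ with $|U|<8NJ$ and, for each
$i\notin U$, a list of $K$ predictors for row $i$. Within each list, every coordinate is
read by at most $\Delta$ predictors.
\end{lemma}
\begin{proof}
All lists are initially empty. Let $c(i,i')$ be the number of predictors for row $i$ that
read coordinate $i'$, and put $\Phi_i=\sum_{i'\in[m]}2^{c(i,i')}$. Let $U$ be the set of
rows with fewer than $K$ predictors.
\begin{tcolorbox}[title=Collecting predictors,colback=white]
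While $|U|\ge8NJ$:
\begin{enumerate}
\item Find $W\subseteq U$ of size $N$ such that
$\sum_{i'\in W\setminus\{i\}}2^{c(i,i')}\le\Phi_i/J$ for every $i\in W$.
\item Apply Theorem~\ref{thm:predict} to the rows in $W$, with $\delta'=\delta/(4mK)$. It
returns some $i\in W$ and an algorithm that reads $W\setminus\{i\}$.
\item Add this algorithm to the list of row $i$, and update $c$, $\Phi_i$ and $U$.
\end{enumerate}
\end{tcolorbox}
To carry out Step 1, choose a uniform subset $W'\subseteq U$ of size $2N$. Call $i\in W'$
\emph{heavy} if $\sum_{i'\in W'\setminus\{i\}}2^{c(i,i')}>\Phi_i/J$. Conditioned on
$i\in W'$, this sum has expectation at most $2N\Phi_i/|U|\le\Phi_i/(4J)$. So $i$ is heavy
with probability at most $1/4$, and the expected number of heavy elements is at most $N/2$.
With probability at least $1/2$, at least $N$ elements of $W'$ are not heavy, and any $N$ of
them form a valid $W$. We allow $\lceil\log(1/\delta')\rceil$ attempts.

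There are at most $mK$ iterations. Each fails with probability at most $2\delta'$, so the
total failure probability is at most $\delta/2$.

Adding a predictor for row $i$ increases $\Phi_i$ by
$\sum_{i'\in W\setminus\{i\}}2^{c(i,i')}\le\Phi_i/J$. This holds whichever $i\in W$ is
returned in Step 2. Initially $\Phi_i=m$. Therefore, at all times,
\[
 2^{c(i,i')}\le\Phi_i\le m(1+1/J)^K\le m\exp(\lceil\log m\rceil)\le2^{\Delta},
\]
and so $c(i,i')\le\Delta$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Run the procedure of Lemma~\ref{lem:spread}. It does not see the received word, so we may
fix a successful outcome without changing the distribution of $e$. For each $i\notin U$, run
its $K$ predictors with independent coins, and let $\hat y_i$ be the majority answer.

Each coordinate of $e$ affects at most $\Delta$ of these predictors, and each coin affects
only one. By Lemma~\ref{lem:read},
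\[
 \Pr[\hat y_i\ne\ip{A_i}s]\le2^{-K/\Delta}=2^{-J/3}\le\frac\delta{2m}.
\]
So with overall probability at least $1-\delta$, every $\hat y_i$ is correct. The system
$\ip{A_i}{\hat s}=\hat y_i$, $i\notin U$, is then consistent, and Gaussian elimination finds
a solution $\hat s$. The codewords $A\hat s$ and $As$ differ only inside $U$, and
$|U|<8NJ=24N\lceil\log(2m/\delta)\rceil$.
\qed\end{proof}

\subsection{Putting Everything Together}

Recall that $\kappa=(\sigma-2\mu)/(\sigma-2)$, or equivalently
$\mu=\sigma/2-\kappa(\sigma/2-1)$. Take $\ell=\lceil n^{\kappa'}\rceil$ for a constant
$\kappa'\in(\kappa,1)$. Then
\begin{equation}\label{eq:asym}
 L=O(n^{\kappa'}\log n),\qquad
 N=O\big(n^{\sigma/2-\kappa'(\sigma/2-1)}\log n\big)\le n^{\mu-\Omega(1)}.
\end{equation}
For $m=\lceil n^\mu\rceil$ and $\delta=n^{-\log n}$, the residual in Theorem~\ref{thm:main}
is therefore less than $m/100$ for large $n$.

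\begin{theorem}\label{thm:lpn}
Assume $\WD(\sigma,\mu,\beta)$ with $\beta>\kappa$. Let $0<\alpha<(\beta-\kappa)/\mu$, and
let $d^{-\alpha}\le\eta(d)<1/2$ for all large $d$; for example, $\eta$ may be any constant
in $(0,1/2)$. Then, for every polynomial $M$, polynomial-size circuits solve
$\lpn_{\eta,d,M}$ with only negligible probability.

Under the subexponential form of the assumption, there is $c'>0$ such that, for all large
$d$ and all $M\le2^{d^{c'}}$, circuits of size $2^{d^{c'}}$ succeed with probability less
than $2^{-d^{c'}}$.
\end{theorem}
\begin{proof}
Choose constants $\kappa<\kappa'<\min(1,\beta-\alpha\mu)$ and
$0<c_0<\min(\kappa',\beta-\alpha\mu-\kappa')$. Suppose that a circuit of size $T$ succeeds
with probability $\eps$ in a large dimension $d$. Put $n=\lceil d^{1/\mu}\rceil$, and
suppose that $T,M,1/\eps\le2^{n^{c_0}}$.

By~\eqref{eq:asym}, we have $N+L\le d$. By adding noise, we can use the circuit at the rate
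$\eta_0=n^{-\alpha\mu}\le\min(\eta,1/4)$. Since $c_0<\kappa'$, we have $\eps\ge n^{-\ell}$.
Finally $k=O(n^{c_0})$, so $\eta_0/(kL)\ge n^{-\beta}$. Theorem~\ref{thm:main} now gives a
decoder as in Definition~\ref{def:wd}, of size $\mathrm{poly}(n,T,M,1/\eps)$.

If $T,M,1/\eps$ are polynomially bounded for infinitely many $d$, this contradicts the
assumption. For the subexponential statement, also take $c_0$ smaller than the constant $c$
of Definition~\ref{def:wd}, and set $c'=c_0/\mu$.
\qed\end{proof}

\begin{theorem}\label{thm:sparse}
Let $\sigma\ge3$, $1<\mu<\sigma/2$, $\beta>\kappa$ and $m=\lceil n^\mu\rceil$. Suppose that,
for some constant $C$, every polynomial-size circuit family fails to solve
$\lpn^{=\sigma}_{n^{-\beta},n,2m}$ with probability at least $n^{-C}$, for all large $n$.
Then $\WD(\sigma,\mu,\beta)$ holds, and hence so does the first conclusion of
Theorem~\ref{thm:lpn}.
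\end{theorem}

The proof is a standard rounding argument, and is given in Appendix~\ref{app:sparse}. Our
last result uses the fact that Theorem~\ref{thm:main} needs the oracle only for sparse
secrets.

\begin{theorem}\label{thm:pke}
If $\WD(\sigma,\mu,\beta)$ holds with $\beta>2\kappa$, then there is an IND-CPA secure
public-key encryption scheme with negligible decryption error.
\end{theorem}
\begin{proof}
The security parameter is $n$. Choose $\kappa<\kappa'<\min(1,\beta/2)$, and put $d=N+L$ and
$\eta=1/(12L)$. For polynomially bounded $M$ and $1/\eps$, we have
$\eta/(kL)=\Omega(n^{-2\kappa'}/\log^3n)\ge n^{-\beta}$ for large $n$. By
Theorem~\ref{thm:main}, $\sslpn^L_{\eta,d,M}$ is hard for every polynomial $M$.

Its instances $(V,b=Vx+e)$ are then pseudorandom, by the argument of~\cite{AIK09}, which we
recall. Take uniform $t\in\F_2^d$ and $c\in\F_2^M$. The matrix $V'=V+ct^\top$ is uniform and
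independent of $(x,t,c)$, and $b=V'x+e+\ip tx\,c$. The bit $\ip tx$ is unbiased and
independent of $x$, since $x\ne0$. So $(V',b)$ is a fresh instance if this bit is $0$, and
is uniform otherwise. A distinguisher thus predicts $\ip tx$ from $(V,b,t)$ with
non-negligible advantage. The Goldreich--Levin theorem~\cite{GL89} turns any such predictor
into an efficient algorithm that recovers $x$ from $(V,b)$ with non-negligible probability.

The scheme follows Alekhnovich's template~\cite{Ale03}. The public key is an instance
$(V,b)$ with $M=d$, and the secret key is $x$. To encrypt a bit $a$, choose $r$ uniformly of
weight $L$ and $(e',e'')\sim\Ber(\eta)^{d+1}$, and send
\[
 (y,y')=\big(V^\top r+e',\ \ip br+e''+a\big).
\]
Decryption computes $y'+\ip yx=a+\ip er+\ip{e'}x+e''$. Since $\eta d\ge n^{\Omega(1)}$, we
have $\wt e\le2\eta d$ except with negligible probability. For such a key, decryption errs
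with probability at most $2\eta L+\eta L+\eta\le1/3$. Sending $n$ independent ciphertexts
and taking the majority makes the error negligible.

For security, first replace $b$ by a uniform vector. Each ciphertext then consists of the
labels of $d+1$ samples of $\sslpn$ with secret $r$, with $a$ added to the last one. We can
replace the ciphertexts by uniform strings one at a time, since the others can be generated
from the public key.
\qed\end{proof}

\appendix
\section{Proof of \texorpdfstring{Theorem~\ref{thm:sparse}}{the Sparse-LPN theorem}}
\label{app:sparse}

\begin{proof}
Suppose that $\WD(\sigma,\mu,\beta)$ fails. Then a polynomial-size decoder exists for
infinitely many $n$. Given a Sparse-$\lpn$ instance with secret $s$, run the decoder on the
first $m$ samples. Let $A$ be their matrix and let $\hat s$ be the output.

For $v\in\F_2^n$, write $t(v)=1-2\wt v/n$. Let $j\le\sigma$, and let $a$ be the indicator of
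a uniform $j$-subset of $[n]$, or of $[n]$ with one point removed. Comparison with sampling
with replacement gives $\E\chi_v(a)=t(v)^j+O(1/n)$.

Since $m/n\to\infty$, Hoeffding's inequality and a union bound show that, except with
probability $2^{-\Omega(m)}$,
\[
 \frac{\wt{Av}}m\ge\frac{1-t(v)^\sigma}2-\frac1{50}\qquad\text{for all }v\in\F_2^n .
\]
Take $v=\hat s+s$. If the decoder succeeded, the left side is at most $1/100$. Hence
$t(v)^\sigma\ge0.94$, and so $|t(v)|^{\sigma-1}\ge0.94$.

The other $m$ samples are independent of $v$. For each $i\in[n]$, every such sample $(a,b)$
with $a_i=1$ casts the vote $b+\ip a{\hat s}$. The votes for $i$ are independent, and
\[
 \E\big[(-1)^{b+\ip a{\hat s}}\,\big|\,a_i=1\big]
 =(-1)^{v_i}(1-2n^{-\beta})\big(t(v)^{\sigma-1}+O(1/n)\big).
\]
Each $i$ receives $\sigma m/n\ge n^{\mu-1}$ votes in expectation. By Chernoff bounds, except
with probability $2^{-n^{\Omega(1)}}$, the vector of majorities equals $v$ if
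$t(v)^{\sigma-1}>0$, and equals the complement of $v$ otherwise. The second case occurs only
for even $\sigma$. Adding this vector to $\hat s$ therefore solves the instance. The total
failure probability is at most $n^{-\log n}+2^{-n^{\Omega(1)}}$, which is less than $n^{-C}$
for large $n$. This contradicts the hypothesis.
\qed\end{proof}

\end{document}
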